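\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algorithmic,fullpage,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inprod}[2]{\langle#1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vdelta}{\boldsymbol{\delta}}
\newcommand{\hvm}{\widehat{\vm}}
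\newcommand{\hvv}{\widehat{\vv}}
\newcommand{\tvx}{\widetilde{\vx}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Sbar}{\overline{\calS}_T}
\newcommand{\nbatch}{n_{\mathrm{batch}}}
\newcommand{\adam}{\textsc{Adam}}
\newcommand{\adamw}{\textsc{AdamW}}
\newcommand{\cwd}{\texttt{CWD}}
\allowdisplaybreaks

\title{Sharp Convergence Rates for \adam{} with Cautious Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the worst-case convergence rate of \adam{} with cautious weight decay (\cwd{}) on smooth nonconvex objectives, for a fixed decay coefficient and stability constant. The existing guarantee bounds the squared gradient norm plus a Pareto stationarity measure by $O(T^{-1/2})$ after $T$ exact gradients, and by $O(N^{-1/4})$ after $N$ samples taken in growing batches. Under the same assumptions we prove $O(T^{-2/3})$ and $\widetilde O(N^{-2/5})$, the latter with batch size one. Matching lower bounds hold for every constant learning rate at which decay does not reverse signs, all momentum coefficients, and every batch size. We also lower the noise floor from $\tau$ to the optimal $\tau^{4/3}$, where $\tau^2$ is the gradient variance. For coercive objectives with sub-Gaussian noise, the sharp rates hold without assuming bounded iterates or bounded gradients.
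\end{abstract}

\section{Introduction}

\begin{algorithm}[H]
\caption{\adam{} with cautious weight decay \cite{CWD}}
\label{alg}
\footnotesize
\begin{algorithmic}
\STATE \textbf{given} $\vx_1\in\R^d$, $\eta>0$, $\beta_1,\beta_2\in[0,1)$, $\eps>0$, $\lam\ge0$, and $\vm_0=\vv_0=\0$
\FOR{$t=1,\dots,T$}
\STATE draw a stochastic gradient $\vg_t$ at $\vx_t$
\STATE $\vm_t\gets\beta_1\vm_{t-1}+(1-\beta_1)\vg_t$,\quad $\vv_t\gets\beta_2\vv_{t-1}+(1-\beta_2)\vg_t^2$
\STATE $\hvm_t\gets\vm_t/(1-\beta_1^t)$,\quad $\hvv_t\gets\vv_t/(1-\beta_2^t)$
\STATE $\vu_t\gets\hvm_t/(\sqrt{\hvv_t}+\eps)$,\quad $\vw_t\gets\lam\ind(\vm_t\vx_t\ge\0)\vx_t$ \COMMENT{all operations act entrywise}
\STATE $\vx_{t+1}\gets\vx_t-\eta(\vu_t+\vw_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Decoupled weight decay} \cite{LH19} is a routine part of training with \adam{} \cite{KB15}, but it changes the problem being solved \cite{XL24}. \textbf{Cautious weight decay}, proposed by Chen et al.\ \cite{CWD}, shrinks a coordinate only when the optimizer is already moving it toward zero (Algorithm~\ref{alg}). They give Lyapunov functions indicating that the continuous-time dynamics optimize the original loss, and they prove a convergence rate for the discrete algorithm.

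That rate leaves open what the mask costs. To make the gradient norm at most $\varepsilon$, it asks for $\varepsilon^{-4}$ iterations with batches of size $\varepsilon^{-4}$. This is $\varepsilon^{-8}$ samples, whereas SGD needs $\varepsilon^{-4}$ \cite{GL13}. The difficulty is that the decay term does not become small near a stationary point, so a tiny error in the momentum can trigger a decay step of full size.

We show that the correct orders are $\varepsilon^{-3}$ iterations and $\varepsilon^{-5}$ samples. Table~\ref{tab} lists our results, which come in three parts.

$\bullet$ We improve both the learning rate term and the noise term in the theorem of \cite{CWD}, for the same algorithm and stationarity measure (Theorem~\ref{thm:rate}). The new bound tends to zero at a fixed batch size once the momentum is tuned.

$\bullet$ We remove the assumptions of bounded iterates and bounded gradients when the noise is sub-Gaussian (Theorem~\ref{thm:free}).

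$\bullet$ We prove lower bounds showing that the exponents $2/3$, $2/5$, and $4/3$ cannot be improved (Theorems~\ref{thm:lower} and~\ref{thm:floor}). In particular, \cwd{} with a fixed $\lam>0$ does not attain the $N^{-1/2}$ rate of SGD, even on a convex function of one variable.

\begin{table}[t]
\centering\small
\caption{Bounds on the average stationarity measure $\Sbar$ of \eqref{eq:S}, without logarithmic factors. Here $N=T\nbatch$ and $\tau=\sigma/\sqrt{\nbatch}$. The last two rows assume sub-Gaussian noise.}
\label{tab}
\begin{tabular}{lccc}
\toprule
\textbf{Setting} & \textbf{Chen et al.\ \cite{CWD}} & \textbf{New upper bound} & \textbf{New lower bound}\\
\midrule
Exact gradients & $T^{-1/2}$ & $T^{-2/3}$ & $T^{-2/3}$\\
Fixed batch size & constant & $T^{-2/5}$ & $T^{-2/5}$\\
Best batch size & $N^{-1/4}$ & $N^{-2/5}$ & $N^{-2/5}$\\
Noise floor, fixed $\beta_1$ & $\tau$ & $\tau^{4/3}$ & $\tau^{4/3}$\\
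\midrule
No boundedness, coercive $f$ & --- & $N^{-2/5}$ & $N^{-2/5}$\\
No boundedness, general $f$ & --- & $N^{-1/3}$ & $N^{-2/5}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and Motivation}

\subsection{The known convergence rate}

Let $\calF_t$ be generated by $\vg_1,\dots,\vg_t$. Write $\vxi_t:=\vg_t-\nabla f(\vx_t)$ for the noise and $\tau:=\sigma/\sqrt{\nbatch}$ for its level at batch size $\nbatch$. The setting of \cite{CWD} is the following.

\begin{assumption}[Smoothness]\label{as:f}
$\nabla f$ is $L$-Lipschitz in the Euclidean norm and $f\ge f^\star>-\infty$. We set $\Delta:=f(\vx_1)-f^\star$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:g}
$\E[\vxi_t\mid\calF_{t-1}]=\0$ and $\E[\norm{\vxi_t}_2^2\mid\calF_{t-1}]\le\tau^2$.
\end{assumption}

\begin{assumption}[Boundedness]\label{as:b}
Almost surely, $\norm{\vx_t}_\infty\le R$ and $\norm{\vg_t}_\infty\le G$ for $t\in[T]$.
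\end{assumption}

Assumption~\ref{as:g} is written in \cite{CWD} with conditioning on $\vx_t$. The proof there uses the martingale form stated here. Progress is measured by
\begin{equation}\label{eq:S}
\calS(\vx):=\norm{\nabla f(\vx)}_2^2+\lam\norm{(\nabla f(\vx)\vx)^+}_1,\qquad \Sbar:=\frac1T\sum_{t\in[T]}\E[\calS(\vx_t)].
\end{equation}
The second term of $\calS$ vanishes when no coordinate can be shrunk with a first-order decrease in the loss. For fixed $\beta_1\le\beta_2$, Theorem~1 of \cite{CWD} gives
\begin{equation}\label{eq:old}
\Sbar=O\Big(\frac1{\eta T}+\frac1T+\eta+\tau\Big).
\end{equation}

\subsection{A budget for weight decay}

The proof of \eqref{eq:old} allows a harmful decay step at every iteration. However, a coordinate can lose only the magnitude that it had initially or received from the optimizer. For $\eta\lam\le1$,
\begin{equation}\label{eq:budget}
\sum_{t\in[s]}\norm{\vw_t}_1\le\frac{\norm{\vx_1}_1}{\eta}+\sum_{t\in[s]}\norm{\vu_t}_1\qquad\text{for every }s\in[T].
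\end{equation}
Decay steps are therefore rare when the updates $\vu_t$ are small on average. The mask makes each decay step a descent step for the estimated gradient $\hvm_t$, so it can raise the loss only through estimation error and curvature. Inequality~\eqref{eq:budget} lets us charge both effects to the progress made by $\vu_t$.

\section{Sharp Rates for Cautious Weight Decay}

\subsection{An improved convergence rate}

Some of our bounds use light tails.

\begin{assumption}[Sub-Gaussian noise]\label{as:sg}
$\E[\exp(s[\vxi_t]_i)\mid\calF_{t-1}]\le\exp(s^2\tau^2/2)$ for all $s\in\R$ and $i\in[d]$.
\end{assumption}

At a fixed batch size this is no additional restriction. By Hoeffding's lemma, unbiased gradients that obey Assumption~\ref{as:b} satisfy Assumptions~\ref{as:g} and~\ref{as:sg} with $\tau=\sqrt d\,G$. If $\vg_t$ averages $\nbatch$ conditionally independent unbiased samples bounded by $G$, both hold with $\sigma=\sqrt d\,G$.

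\begin{theorem}\label{thm:rate}
Suppose Assumptions~\ref{as:f}--\ref{as:b} hold, and let $\Lambda_\eta:=\log(e+\tau/\eta^2)$. For all $\beta_1,\beta_2\in[0,1)$, $\eta>0$, and $T\ge1$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main1}
\Sbar\le K\left(\frac1{\eta T}+\frac{\eta^2\Lambda_\eta^2}{(1-\beta_1)^2}+\big((1-\beta_1)\tau^2\big)^{2/3}\right).
\end{equation}
If Assumption~\ref{as:sg} holds as well, then
\begin{equation}\label{eq:main2}
\Sbar\le K\left(\frac1{\eta T}+\frac{\eta^2\Lambda_\eta^2}{(1-\beta_1)^2}+(1-\beta_1)\tau^2\Lambda_\eta\right).
\end{equation}
The constant $K$ depends only on $L,R,G,d,\eps,\lam$, and $\Delta$.
\end{theorem}

\begin{remark}
For fixed $\beta_1$, \eqref{eq:main1} replaces $\eta+\tau$ in \eqref{eq:old} by $\eta^2\Lambda_\eta^2+\tau^{4/3}$. With exact gradients $\Lambda_\eta=1$, and $\eta=T^{-1/3}$ gives $\Sbar=O(T^{-2/3})$. At any fixed batch size, taking $\eta=T^{-3/5}$ and $1-\beta_1=T^{-2/5}$ in \eqref{eq:main2} gives $\Sbar=\widetilde O(T^{-2/5})$ under Assumptions~\ref{as:f}--\ref{as:b} alone.
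\end{remark}

\subsection{Convergence without boundedness assumptions}

Assumption~\ref{as:b} is a condition on the trajectory. The next result makes assumptions only on the problem.

\begin{theorem}\label{thm:free}
Suppose Assumptions~\ref{as:f}, \ref{as:g}, and~\ref{as:sg} hold. Let $r=0$ if $f$ is coercive and $r=1$ otherwise. Set
\[
\gamma:=\max\Big\{T^{-\frac1{3+r}},\Big(\frac{\tau^2}T\Big)^{\frac1{5+r}}\Big\},\qquad \eta:=\frac1{\gamma^2T\log^2T},\qquad 1-\beta_1:=\min\Big\{1,\frac{\gamma^2}{\tau^2}\Big\},
\]
with $\beta_1=0$ if $\tau=0$, and take any $\beta_2\in[\beta_1,1)$. Then
\[
\Sbar\le K\gamma^2\log^{5/2}T\qquad\text{for all }T\ge T_0,
\]
where $K$ and $T_0$ depend only on $f,\vx_1,\sigma,\eps$, and $\lam$.
\end{theorem}

\begin{remark}
Since $\tau^2/T=\sigma^2/N$, the rate is $\widetilde O(T^{-2/3}+(\sigma^2/N)^{2/5})$ for coercive $f$. For general $f$ it is $\widetilde O(T^{-1/2}+(\sigma^2/N)^{1/3})$, which still improves on the rate $N^{-1/4}$ that \eqref{eq:old} gives under Assumption~\ref{as:b}.
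\end{remark}

\subsection{Lower bounds}

We consider $\eta\lam\le1$, the range in which the decay factor $1-\eta\lam$ is nonnegative. Let $\Lambda_T:=\log(2T/\tau)$ if $\tau>0$, and $\Lambda_T:=\log(2T)$ if $\tau=0$.

\begin{theorem}\label{thm:lower}
For all $\lam,\eps>0$ there are $c,\sigma_0>0$ with the following property. For every $\sigma\in[0,\sigma_0]$, $\nbatch\ge1$, and $T\ge2$, there is a convex coercive problem satisfying Assumptions~\ref{as:f}, \ref{as:g}, and~\ref{as:sg}, with $d\le2$, $L=3$, and $\Delta\le1$, on which
\begin{equation}\label{eq:lower}
\frac1T\sum_{t\in[T]}\E\norm{\nabla f(\vx_t)}_2^2\ge c\left(\min\Big\{1,\frac1{\eta T}\Big\}+\frac{\eta^2+(\eta\tau^2)^{2/3}}{\Lambda_T^2}\right)
\end{equation}
for all $\eta\in(0,1/\lam]$ and $\beta_1,\beta_2\in[0,1)$. Assumption~\ref{as:b} holds with $G=1$ and $R=\frac32+\frac{3\eta}{(1-\beta_1)\eps}$. For $\sigma>0$, the objective is one fixed function of one variable.
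\end{theorem}

\begin{remark}
By the weighted AM--GM inequality, the right side of \eqref{eq:lower} is at least a constant times
\[
\Lambda_T^{-2/3}\,T^{-2/3}+\Lambda_T^{-6/5}\,(\sigma^2/N)^{2/5}
\]
for every $\eta$. This matches the tuned upper bounds up to logarithms. The radius $R$ is a constant whenever $\eta\le1-\beta_1$, and outside that range the bounds of Theorem~\ref{thm:rate} are at least $K$.
\end{remark}

The intuition for the term $(\eta\tau^2)^{2/3}$ is as follows. When the momentum of a positive coordinate reaches zero, noise can keep the mask on for about $\tau^2/g^2$ steps against a gradient of size $g$. These steps move the coordinate by about $\eta\tau^2/g^2$, and the two sizes agree at $g=(\eta\tau^2)^{1/3}$. A larger $\beta_1$ does not help, because the mask reads only the sign of the momentum.

\begin{theorem}\label{thm:floor}
For all $\lam,\eps>0$ and $\beta_1\in[0,1)$ there are $c,\tau_0,R>0$ with the following property. For every $\tau\in(0,\tau_0]$ there is a problem with $d=L=1$ and $\Delta\le1$ such that, for all $\eta\in(0,1/\lam]$, $\beta_2\in[0,1)$, and $T\ge1$, Assumptions~\ref{as:f}--\ref{as:b} hold with $G=1$ and
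\[
\frac1T\sum_{t\in[T]}\E\norm{\nabla f(\vx_t)}_2^2\ge c\,\tau^{4/3}.
\]
\end{theorem}

\begin{remark}
The noise in Theorem~\ref{thm:floor} consists of rare jumps and violates Assumption~\ref{as:sg} for small $\tau$, so there is no conflict with \eqref{eq:main2}.
\end{remark}

The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\section{Related Work}

\textbf{Masked updates.}
The algorithm and the measure $\calS$ are due to Chen et al.\ \cite{CWD}, whose bound \eqref{eq:old} is the best earlier rate for \adam{} with \cwd{} that we know of. The two quantities dissipated in our descent lemma are discrete counterparts of terms in their Lyapunov computation. The cautious optimizers of \cite{LCLL24} mask the update itself and are a different algorithm. Persistent oscillation around a switching surface, which drives our lower bounds, is known as chattering in sliding mode control \cite{Utkin92}.

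\textbf{Rates under weight decay.}
Xie and Li \cite{XL24} characterize the limits of deterministic \adamw{} by relating the parameters to the average update, and \eqref{eq:budget} is a telescoping argument in the same spirit. Li, Dong, and Lin \cite{LDL25} obtain an SGD-type rate for \adamw{} when $\lam=O(T^{-3/4})$. Apte \cite{Apte26} proves stationarity guarantees for SGD and \textsc{Muon} when $\lam$ is scaled with the learning rate. In those two works the decay coefficient tends to zero, while here it is fixed.

\textbf{Rates without weight decay.}
The rate $N^{-1/2}$ for the squared gradient norm is attained by SGD \cite{GL13}, is optimal in high dimension \cite{ACD23}, and is attained by tuned \adam{} under various assumptions \cite{GXY21,LRJ23}. We borrow three tools from this literature: splitting the momentum error into drift and noise \cite{BWAA18,CM20}, reducing variance by taking $\beta_1\to1$ \cite{CM20,GXY21}, and confining the iterates to a sublevel set with high probability \cite{LRJ23}.

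\section{Conclusion}

With $\lam$ and $\eps$ fixed, optimally tuned \adam{} with cautious weight decay has worst-case rate $T^{-2/3}+(\sigma^2/N)^{2/5}$ up to logarithms. It reaches stationarity of the original loss without growing batches or vanishing decay, at a polynomial cost relative to SGD. Our results concern constant learning rates and the averaged measure $\Sbar$. As in \cite{CWD}, the constants depend on $d$ and $1/\eps$. The exact logarithmic factors remain open, as does the gap between $N^{-1/3}$ and $N^{-2/5}$ when neither coercivity nor Assumption~\ref{as:b} is available.

\appendix

\section{Notation and Definitions}

We write $[T]=\{1,\dots,T\}$, $x^+=\max(x,0)$, and $x^-=(-x)^+$. Scalar operations act entrywise on vectors. A function is coercive if its sublevel sets are bounded. Throughout the proofs,
\[
\beta:=\beta_1,\qquad a:=1-\beta,\qquad a_t:=\frac a{1-\beta^t},\qquad \omega_{t,k}:=a_t\beta^{t-k},\qquad \nabla_t:=\nabla f(\vx_t),\qquad \vdelta_t:=\vu_t+\vw_t,
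\]
with $0^0=1$. The weights $\omega_{t,1},\dots,\omega_{t,t}$ sum to one, and
\begin{equation}\label{eq:weights}
\sum_{k\le j}\omega_{t,k}=\beta^{t-j}\frac{1-\beta^j}{1-\beta^t}\le\beta^{t-j},\qquad \sum_{k\le t}\omega_{t,k}^2\le a_t,\qquad \max\Big\{a,\frac1t\Big\}\le a_t\le a+\frac1t.
\end{equation}
The last bounds follow from $a_t=1/\sum_{i=0}^{t-1}\beta^i$ and $a_t-a=\beta^ta_t$. We split the momentum as
\[
\hvm_t=\nabla_t+\vb_t+\vn_t,\qquad \vb_t:=\sum_{k\le t}\omega_{t,k}(\nabla_k-\nabla_t),\qquad \vn_t:=\sum_{k\le t}\omega_{t,k}\vxi_k.
\]
Since $\vb_t=\sum_{j<t}(\sum_{k\le j}\omega_{t,k})(\nabla_j-\nabla_{j+1})$, smoothness and \eqref{eq:weights} give
\begin{equation}\label{eq:drift}
\norm{\vb_t}_2\le L\eta\sum_{j<t}\beta^{t-j}\norm{\vdelta_j}_2.
\end{equation}
Orthogonality of martingale differences gives $\E\norm{\vn_t}_2^2\le a_t\tau^2$. Under Assumption~\ref{as:sg} with $\tau>0$, the tower property and the Chernoff bound give
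\begin{equation}\label{eq:tail}
\Pr(|[\vn_t]_i|>s)\le2\exp\Big(-\frac{s^2}{2a_t\tau^2}\Big),\qquad \Pr(|[\vxi_t]_i|>s)\le2\exp\Big(-\frac{s^2}{2\tau^2}\Big).
\end{equation}
If $\tau=0$, then $\vxi_t=\vn_t=\0$, and all noise estimates below are trivial.

\section{Convergence Rate of \adam{} with Cautious Weight Decay}\label{app:upper}

Fix $R,G>0$, a threshold $\kappa\ge0$, and an integer lag $\ell\ge1/a$. Call a trajectory \emph{bounded up to time $s$} if $\norm{\vx_t}_\infty\le R$ and $\norm{\vg_t}_\infty,\norm{\nabla_t}_\infty\le G$ for all $t\in[s]$. Define
\begin{gather*}
D:=G/\eps+\lam R,\qquad \theta:=\kappa+(1+L)\eta\ell D,\qquad Z_s:=\sum_{t\in[s]}\norm{(|\vn_t|-\kappa)^+}_1,\\
P_t:=\inprod{\hvm_t}{\vu_t},\qquad Q_t:=\inprod{\hvm_t}{\vw_t}=\lam\norm{(\hvm_t\vx_t)^+}_1.
\end{gather*}
We always have $P_t\ge\eps\norm{\vu_t}_2^2$. On a trajectory bounded up to time $t$, we also have $\norm{\hvm_t}_\infty\le G$, $\norm{\hvm_t}_2^2\le(G+\eps)P_t$, and $\norm{\vdelta_t}_\infty\le D$. The first three lemmas are deterministic statements about a single trajectory.

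\begin{lemma}\label{lem:budget}
If $\eta\lam\le1$, then \eqref{eq:budget} holds, and for $s\in[T]$,
\begin{equation}\label{eq:absorb}
\theta\sum_{t\in[s]}\norm{\vdelta_t}_1\le\frac{\theta\norm{\vx_1}_1}\eta+\frac12\sum_{t\in[s]}P_t+\frac{2d\theta^2s}\eps.
\end{equation}
\end{lemma}

\begin{proof}
Each entry of $\eta\vw_t$ is either $0$ or $\eta\lam$ times the corresponding entry of $\vx_t$. Hence
\[
\norm{\vx_{t+1}}_1\le\norm{\vx_t-\eta\vw_t}_1+\eta\norm{\vu_t}_1=\norm{\vx_t}_1-\eta\norm{\vw_t}_1+\eta\norm{\vu_t}_1.
\]
Summing proves \eqref{eq:budget}, and so $\sum_t\norm{\vdelta_t}_1\le\norm{\vx_1}_1/\eta+2\sum_t\norm{\vu_t}_1$. Finally, $2\theta\norm{\vu_t}_1\le2\theta\sqrt{dP_t/\eps}\le P_t/2+2d\theta^2/\eps$.
\end{proof}

\begin{lemma}\label{lem:descent}
If $\eta\lam\le1$ and the trajectory is bounded up to time $s$, then
\begin{equation}\label{eq:descent}
f(\vx_{s+1})-f(\vx_1)+\eta\sum_{t\in[s]}\Big(\frac{P_t}2+Q_t\Big)\le\theta\norm{\vx_1}_1+\frac{2d}\eps\theta^2\eta s+\eta DZ_s.
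\end{equation}
\end{lemma}

\begin{proof}
Smoothness and $\nabla_t=\hvm_t-\vb_t-\vn_t$ give
\[
\frac{f(\vx_{t+1})-f(\vx_t)}\eta+P_t+Q_t\le\inprod{\vb_t}{\vdelta_t}+\frac{L\eta}2\norm{\vdelta_t}_2^2+\inprod{\vn_t}{\vdelta_t}.
\]
By \eqref{eq:drift} and $2\norm{\vdelta_j}_2\norm{\vdelta_t}_2\le\norm{\vdelta_j}_2^2+\norm{\vdelta_t}_2^2$, the first two terms on the right sum over $t\in[s]$ to at most
\[
L\eta\Big(\frac\beta a+\frac12\Big)\sum_{t\in[s]}\norm{\vdelta_t}_2^2\le\frac{L\eta D}a\sum_{t\in[s]}\norm{\vdelta_t}_1.
\]
The third term is at most $\kappa\norm{\vdelta_t}_1+D\norm{(|\vn_t|-\kappa)^+}_1$. The total is at most $\theta\sum_t\norm{\vdelta_t}_1+DZ_s$, and \eqref{eq:absorb} finishes the proof.
\end{proof}

The budget does not control coordinates where the true gradient would turn the mask on but the momentum leaves it off. These coordinates matter for the second term of $\calS$. We handle them by comparing $\nabla_t$ with the momentum $\ell$ steps later, whose noise is almost uncorrelated with $\vx_t$. Set
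\[
\tvx_t:=\ind(\nabla_t\vx_t\ge\0)\vx_t,\qquad M:=\frac1T\sum_{1\le t\le T-\ell}\inprod{\vn_{t+\ell}}{\tvx_t}.
\]

\begin{lemma}\label{lem:path}
If $\eta\lam\le1$, $\theta\le1$, and the trajectory is bounded up to time $T$, then
\[
\frac1T\sum_{t\in[T]}\calS(\vx_t)\le C(1+G)\,\mathcal E-\lam M,\qquad \mathcal E:=\frac1{\eta T}+\theta^2+\frac{DZ_T}T.
\]
Here $C$ depends only on $L,d,\eps,\lam,\Delta$, and an upper bound on $\norm{\vx_1}_1$.
\end{lemma}

\begin{proof}
Let $\lesssim$ hide constants of this kind. Lemma~\ref{lem:descent} and then \eqref{eq:absorb} give
\begin{equation}\label{eq:avg}
\frac1T\sum_t(P_t+Q_t)\lesssim\mathcal E,\qquad \frac\theta T\sum_t\norm{\vdelta_t}_1\lesssim\mathcal E.
\end{equation}
By \eqref{eq:drift}, $\norm{\vb_t}_2^2\le d\theta^2$. Since $\norm{\vn_t}_\infty\le2G\le2\eps D$, we have $\norm{\vn_t}_2^2\le2d\kappa^2+4\eps D\norm{(|\vn_t|-\kappa)^+}_1$. Therefore
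\[
\frac1T\sum_t\norm{\nabla_t}_2^2\le\frac3T\sum_t\big((G+\eps)P_t+\norm{\vb_t}_2^2+\norm{\vn_t}_2^2\big)\lesssim(1+G)\mathcal E.
\]
For the second term of $\calS$, let $t'=t+\ell\le T$. Then
\begin{align*}
\norm{(\nabla_t\vx_t)^+}_1&=\inprod{\hvm_{t'}}{\tvx_t}+\inprod{\nabla_t-\nabla_{t'}-\vb_{t'}}{\tvx_t}-\inprod{\vn_{t'}}{\tvx_t}\\
&\le\norm{(\hvm_{t'}\vx_{t'})^+}_1+(G+L\sqrt dR)\norm{\vx_t-\vx_{t'}}_1+\sqrt dR\norm{\vb_{t'}}_2-\inprod{\vn_{t'}}{\tvx_t},
\end{align*}
where we used $\inprod{\hvm_{t'}}{\tvx_t}\le\norm{(\hvm_{t'}\vx_t)^+}_1$. We have $\sum_t\norm{\vx_t-\vx_{t+\ell}}_1\le\eta\ell\sum_t\norm{\vdelta_t}_1$ and $\sum_t\norm{\vb_t}_2\le L\eta\ell\sum_t\norm{\vdelta_t}_1$. At most $\ell$ indices exceed $T-\ell$, and each has $\norm{(\nabla_t\vx_t)^+}_1\le dGR$. Using $G\le\eps D$, $\lam R\le D$, and $\eta\ell D\le\theta$, we obtain
\[
\frac\lam T\sum_t\norm{(\nabla_t\vx_t)^+}_1\le\frac1T\sum_tQ_t+(\lam\eps+2L\sqrt d)\frac\theta T\sum_t\norm{\vdelta_t}_1+\frac{dG\theta}{\eta T}-\lam M.
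\]
Now apply \eqref{eq:avg}.
\end{proof}

\begin{lemma}\label{lem:M}
If $\norm{\vx_t}_\infty\le R'$ almost surely for $t\in[T]$, then $|\E M|\le\sqrt dR'\tau\beta^\ell$ and $(\E M^2)^{1/2}\le\sqrt dR'\tau$.
\end{lemma}

\begin{proof}
The vector $\tvx_t$ is $\calF_{t-1}$-measurable, so $\E\inprod{\vxi_k}{\tvx_t}=0$ for $k\ge t$. Thus $|\E\inprod{\vn_{t+\ell}}{\tvx_t}|\le\sqrt dR'\tau\sum_{k<t}\omega_{t+\ell,k}$, and \eqref{eq:weights} gives the first claim. The second follows from $\E\norm{\vn_t}_2^2\le\tau^2$ and Minkowski's inequality.
\end{proof}

Both upper bounds now follow from suitable choices of $\kappa$ and $\ell$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\lesssim$ hide constants with the dependence allowed for $K$. Take $\ell=\lceil\Lambda_\eta/a\rceil$. Take $\kappa=(a\tau^2)^{1/3}$ for \eqref{eq:main1} and $\kappa=2\tau\sqrt{a\Lambda_\eta}$ for \eqref{eq:main2}. In both cases it suffices to show
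\[
\Sbar\lesssim V:=\frac1{\eta T}+\frac{\eta^2\Lambda_\eta^2}{a^2}+\kappa^2,
\]
and $\theta^2\lesssim V$ by definition. Jensen's inequality gives $\norm{\nabla_t}_\infty\le G$. So the trajectory is almost surely bounded up to time $T$, and $\calS(\vx_t)\le dG(G+\lam R)$. If $\theta>1$, $\eta\lam>1$, or $\eta>a$, then $V\gtrsim1$ and the claim holds.

Otherwise Lemma~\ref{lem:path} applies. Lemma~\ref{lem:M} gives $|\E M|\lesssim\tau e^{-\Lambda_\eta}\le\eta^2$, so it remains to show $\E Z_T/T\lesssim V$. The indices $t<1/a$ contribute at most $2dG/(aT)\le2dG/(\eta T)$. For $t\ge1/a$ we have $a_t\le2a$. For the first choice of $\kappa$, the inequality $(|n|-\kappa)^+\le n^2/(4\kappa)$ gives
\[
\E\norm{(|\vn_t|-\kappa)^+}_1\le\frac{a\tau^2}{2\kappa}=\frac{\kappa^2}2.
\]
For the second choice, \eqref{eq:tail} gives
\[
\E\norm{(|\vn_t|-\kappa)^+}_1\le2d\int_0^\infty\exp\Big(-\frac{\kappa^2+s^2}{4a\tau^2}\Big)\,\mathrm ds=2d\sqrt{\pi a}\,\tau e^{-\Lambda_\eta}\le4d\eta^2.\qedhere
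\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $\lesssim$ hide constants depending on $f,\vx_1,\sigma,\eps,\lam$, and let $T$ be large in terms of these. The parameter choices imply
\[
T^{-1/3}\le\gamma\lesssim T^{-1/6},\qquad a\tau^2\le\gamma^2,\qquad a\gamma^{3+r}T\ge1,\qquad \frac\eta a\le\frac{\gamma^{1+r}}{\log^2T}.
\]
In particular $\eta\le1$ and $\eta\lam\le1$. Let $\mathcal G$ be the event that $\norm{\vxi_t}_\infty\le5\tau\sqrt{\log T}$ and $\norm{\vn_t}_\infty\le5\tau\sqrt{a_t\log T}$ for all $t\in[T]$. By \eqref{eq:tail}, $\Pr(\mathcal G^c)\le4dT^{-11}$. Choose
\begin{gather*}
\ell=\Big\lceil\frac{3\log T}a\Big\rceil,\qquad\kappa=5\tau\sqrt{2a\log T},\qquad G=\sqrt{2L(\Delta+1)}+5\sigma\sqrt{\log T},\\
R=\begin{cases}\sup\{\norm{\vx}_\infty:f(\vx)\le f(\vx_1)+1\}&\text{if }r=0,\\ \norm{\vx_1}_\infty+\sqrt{2\eta T(\Delta+1)/\eps}&\text{if }r=1.\end{cases}
\end{gather*}
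Then $R\lesssim\gamma^{-r}$ and $D\lesssim\gamma^{-r}\sqrt{\log T}$. On $\mathcal G$, only indices $t<1/a$ contribute to $Z_T$, so $Z_T\lesssim\sqrt{\log T}/a$. Consequently, on $\mathcal G$,
\[
\theta\lesssim\gamma\sqrt{\log T},\qquad\theta^2\eta T\lesssim\frac1{\log T},\qquad\eta DZ_T\lesssim\gamma.
\]
For large $T$ it follows that $\theta\le1$ and that, on $\mathcal G$, the right side of \eqref{eq:descent} is at most $1$ for every $s\le T$.

\emph{On $\mathcal G$.} We show by induction that $f(\vx_t)\le f(\vx_1)+1$ and $\norm{\vx_t}_\infty\le R$. Both hold for $t=1$. Suppose they hold for $t\le s$. Since $\norm{\nabla f(\vx)}_2^2\le2L(f(\vx)-f^\star)$, the trajectory is bounded up to time $s$. Lemma~\ref{lem:descent} gives $f(\vx_{s+1})\le f(\vx_1)+1$ and $\eta\sum_{t\le s}P_t\le2(\Delta+1)$. For $r=0$ this completes the step. For $r=1$, decay never increases a magnitude, so Cauchy--Schwarz gives
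\[
\norm{\vx_{s+1}}_\infty\le\norm{\vx_1}_\infty+\eta\sum_{t\le s}\sqrt{P_t/\eps}\le R.
\]
Lemma~\ref{lem:path} therefore applies on $\mathcal G$, with $\mathcal E\lesssim1/(\eta T)=\gamma^2\log^2T$. Its bound is $O(\gamma^2\log^{5/2}T)-\lam M$.

\emph{Off $\mathcal G$.} Since $\beta_2\ge\beta$, the weight of $\vg_k^2$ in $\hvv_t$ is at least $\beta^{t-k}/t\ge\omega_{t,k}/t$. By Jensen's inequality, $\hvm_t^2\le t\hvv_t$, so $\norm{\vu_t}_\infty\le\sqrt t$. On every trajectory, then, $\norm{\vx_t}_\infty\lesssim T^{3/2}$ and $\calS(\vx_t)\lesssim T^3$. Hence $\mathcal G^c$ contributes $O(T^{-8})$ to $\Sbar$. Since $\beta^\ell\le T^{-3}$, Lemma~\ref{lem:M} gives
\[
|\E[M\ind(\mathcal G)]|\le|\E M|+(\E M^2)^{1/2}\Pr(\mathcal G^c)^{1/2}\lesssim T^{-3/2}.
\]
Both errors are $O(\gamma^2)$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

In this appendix $\eta\lam\le1$. Unless stated otherwise, constants depend only on $\lam$ and $\eps$, including those hidden by $\lesssim$ and $\gtrsim$.

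\subsection{The hard instances}

Let $H$ be the Huber function with $H(1)=0$ and $H'(x)=\max\{-\frac12,\min\{\frac12,x-1\}\}$. Both instances start at the origin.

The \emph{noisy instance} has $f=H$ and $g_t=H'(x_t)+\xi_t$, where the $\xi_t$ are i.i.d., symmetric, and bounded by $\frac14$. For this instance we put $\nu=x'_t=\rho_t=0$.

The \emph{exact instance} has no noise, and a second variable supplies a small steady perturbation:
\[
f(x,x')=H(x+\nu x')+2\nu H(x'),\qquad\nu=c_0/T,\qquad\rho_t:=\nu(x'_{t+1}-x'_t).
\]
Here $c_0\le\frac12$ is a small positive constant. While $x'\in[0,\frac14]$, the second partial derivative lies in $[-\frac{3\nu}2,-\frac\nu2]$. Decay then does not move $x'$, and $\frac{\eta\nu}{2+2\eps}\le x'_{t+1}-x'_t\le\frac{3\eta\nu}{2\eps}$. For small enough $c_0$, induction gives $x'_t\in[0,\frac14]$ for $t\le T+1$, and
\begin{equation}\label{eq:rho}
\rho_t\ge\frac{\eta\nu^2}{2+2\eps},\qquad\sum_{t\in[T]}\rho_t\le\frac{\eta\lam}{1024}.
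\end{equation}

Both objectives are convex, coercive, and $3$-smooth, with $\Delta\le1$ and $\norm{\vg_t}_\infty\le1$. From now on $x_t,m_t,u_t,w_t$ denote first coordinates, and
\[
y_t:=H'(x_t+\nu x'_t),\qquad z_t:=\frac{m_t}a=\beta z_{t-1}+y_t+\xi_t,\qquad Y:=\frac1T\sum_{t\in[T]}\E|y_t|.
\]
Thus $u_t=a_tz_t/h_t$ with $h_t\in[\eps,1+\eps]$, and $|u_t|\le1/\eps$. By Jensen's inequality, $\frac1T\sum_t\E\norm{\nabla f(\vx_t)}_2^2\ge Y^2$.

\begin{lemma}\label{lem:basic}
In both instances the following hold for $t\in[T]$.
\begin{enumerate}
\item[(a)] $y_{t+1}\le y_t+\eta u_t^-+\rho_t$.
\item[(b)] If $z_t<0$, then $y_{t+1}\ge y_t$. If also $|y_t|,|y_{t+1}|<\frac12$, then $y_{t+1}=y_t-\eta u_t+\rho_t$.
\item[(c)] If $z_t\ge0$ and $|y_t|,|y_{t+1}|\le\frac14$, then $y_{t+1}\le y_t-\eta\lam/2+\rho_t$.
\item[(d)] $y_t=-\frac12$ whenever $t\le1+\eps/(4\eta)$.
\item[(e)] $|x_t|\le\frac32+3\eta/(a\eps)$.
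\end{enumerate}
\end{lemma}

\begin{proof}
The number $x_t-\eta w_t$ lies between $0$ and $x_t$, so $x_{t+1}^+\le x_t^++\eta u_t^-$. Also $y_t=H'(x_t^++\nu x'_t)$, and $H'$ is nondecreasing and $1$-Lipschitz. This proves (a). It also gives $x_t\le(t-1)\eta/\eps$, which proves (d).

If $z_t<0$, then $u_t<0$ and $w_t\le0$, so $x_t$ increases. If moreover $|y_t|<\frac12$, then $x_t>0$ and $w_t=0$, which gives (b). In (c) we have $x_t\ge\frac12$, so $u_t\ge0$ and $w_t\ge\lam/2$.

For (e), consider a maximal run of consecutive times with $x_t>\frac32$. It starts at a value at most $\frac32+\eta/\eps$. During the run $g_t\ge\frac14$, and $|m_t|\le\frac34$ always. After $j$ gradients of the run, the momentum is therefore at least $\frac14-\beta^j$, which is positive for $j\ge2/a$. So $x_t$ increases in at most $2/a$ steps of the run, each time by at most $\eta/\eps$. Runs with $x_t<-\frac32$ are symmetric.
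\end{proof}

In the noisy instance $x_1=0$, so the budget \eqref{eq:budget} yields
\begin{equation}\label{eq:freq}
\frac\lam{2T}\sum_{t\in[T]}\Pr\big(z_t\ge0,\ x_t\ge\tfrac12\big)\le\frac1{\eps T}\sum_{t\in[T]}\E|\widehat m_t|.
\end{equation}
We will combine this with the bound $\Pr(x_t<\frac12)\le2\E|y_t|$.

\subsection{The noise floor}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
In this proof constants may also depend on $\beta_1$. Let $\mu=\tau^{2/3}\le\frac14$. Use the noisy instance with $\xi_t=\pm\mu$ with probability $\mu/2$ each, and $\xi_t=0$ otherwise. Then $\E\xi_t^2=\tau^2$ and $\E|\xi_t|=\mu^2$. Lemma~\ref{lem:basic}(e) gives Assumption~\ref{as:b} with $R=\frac32+3/(\lam a\eps)$.

Suppose $Y\le c\mu$. Since $z_t=\sum_{k\le t}\beta^{t-k}(y_k+\xi_k)$, the time averages of $\E|z_t|$ and $\E|z_t-\xi_t|$ are at most $(c+\mu)\mu/a$. Let $E_t:=\{|z_t-\xi_t|\le\mu,\ x_t\ge\frac12\}\in\calF_{t-1}$. By Markov's inequality,
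\[
\frac1T\sum_t\Pr(E_t)\ge1-\frac{c+\mu}a-2c\mu\ge\frac12
\]
when $c$ and $\tau_0$ are small. On $E_t\cap\{\xi_t=\mu\}$ we have $z_t\ge0$. Since $|\widehat m_t|\le|z_t|$, inequality \eqref{eq:freq} gives $\lam\mu/8\le(c+\mu)\mu/(a\eps)$. This is false for small $c$ and $\tau_0$. Hence $Y^2>c^2\tau^{4/3}$.
\end{proof}

\subsection{A lower bound for all tunings}

For $\sigma=0$ we use the exact instance. For $\sigma>0$ we use the noisy instance in which $\xi_t$ is the mean of $\nbatch$ independent uniform signs $\pm\sigma$, with $\sigma\le\sigma_0\le\frac14$. Assumptions~\ref{as:g} and~\ref{as:sg} hold. Let $p:=3/32$.

\begin{fact}\label{fact:pz}
A linear combination $X$ of independent uniform signs satisfies $\Pr(X\ge\frac12(\E X^2)^{1/2})\ge p$.
\end{fact}

Indeed, $\E X^4\le3(\E X^2)^2$, so the Paley--Zygmund inequality gives $\Pr(X^2\ge\frac14\E X^2)\ge\frac3{16}$, and $X$ is symmetric.

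\begin{lemma}\label{lem:noisy}
If $\sigma_0$ is a small enough constant and $aT$ exceeds a large enough constant, then $Y\gtrsim\tau\sqrt a$.
\end{lemma}

\begin{proof}
Assume $\tau>0$ and $Y\le c\tau\sqrt a$. Write $m_t=\bar y_t+\bar\xi_t$ with $\bar y_t=a\sum_{k\le t}\beta^{t-k}y_k$, so that $\frac1T\sum_t\E|\bar y_t|\le Y$. For $t\ge1/a$,
\[
\E\bar\xi_t^2=a\tau^2\,\frac{1-\beta^{2t}}{1+\beta}\ge\frac{a\tau^2}4,
\]
and Fact~\ref{fact:pz} gives $\Pr(\bar\xi_t\ge\tau\sqrt a/4)\ge p$. By Markov's inequality, the time average of $\Pr(|\bar y_t|>\tau\sqrt a/4)$ is at most $4c$. Also $\widehat m_t=m_t+\beta^t\widehat m_t$, so $\E|\widehat m_t|\le\E|\bar y_t|+\tau+\beta^t$. Now \eqref{eq:freq} gives
\[
\frac\lam2\Big(p-\frac1{aT}-4c-2Y\Big)\le\frac1\eps\Big(Y+\tau+\frac1{aT}\Big).
\]
This is false when $c$, $\sigma_0$, and $1/(aT)$ are small.
\end{proof}

We next find a time scale on which the mask must turn on. Assume for now that
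\begin{equation}\label{eq:long}
\eta T\ge C_0\Lambda_T
\end{equation}
for a large constant $C_0$. Put $\bar a:=\max\{a,1/T\}$ and $k_0:=\eta\bar a/(1+\eps)$. By \eqref{eq:weights}, $\bar a\le a_t\le3\bar a$ for $T/2<t\le T$. Let $\varsigma:=\tau/2$ if $\tau>0$, and $\varsigma:=\eta\nu^2/(2+2\eps)$ otherwise. In both cases $1\le\log(3T^2/\varsigma)\lesssim\Lambda_T$. Define
\[
J:=\begin{cases}2+\lceil\pi\sqrt{2/k_0}\,\rceil&\text{if }k_0\ge2a^2\quad\text{(underdamped case)},\\ 2+\lceil8(1+\eps)\eta^{-1}\log(3T^2/\varsigma)\rceil&\text{if }k_0<2a^2\quad\text{(overdamped case)},\end{cases}
\]
and let $W:=J+1$ and $B:=\min\{7W,1/a\}$.

In the underdamped case, $\bar a\le\eta$ and $(\eta\bar a)^{-1/2}\le W\lesssim(\eta\bar a)^{-1/2}\le\sqrt{T/\eta}$. In the overdamped case, $W\lesssim\Lambda_T/\eta$ and $a>\eta/(2+2\eps)$. There $aT$ is large by \eqref{eq:long}, so $\bar a=a$ and Lemma~\ref{lem:noisy} applies. For large $C_0$ these observations give
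\begin{equation}\label{eq:W}
\frac1\eta\le W\le\frac T{14},\qquad\eta\bar aWB\lesssim\Lambda_T,\qquad\eta\bar aW\sqrt B\lesssim\begin{cases}\sqrt\eta&\text{(underdamped)},\\ \Lambda_T\sqrt a&\text{(overdamped)}.\end{cases}
\end{equation}
Call a time $t$ a \emph{contact} if $z_t\ge0$ or $|y_t|=\frac12$.

\begin{lemma}\label{lem:contact}
Assume \eqref{eq:long}, and let $I=\{s,\dots,s+J\}\subset(T/2,T]$. Conditionally on $\calF_s$, the set $I$ contains a contact with probability at least $p$.
\end{lemma}

\begin{proof}
We use a discrete form of Sturm comparison. Fix $k\in(0,k_0]$, to be chosen below, and suppose $I$ contains no contact. For $s\le t<s+J$, Lemma~\ref{lem:basic}(b) and $\eta a_t/h_t\ge k_0$ give $y_{t+1}=y_t-kz_t+r_t$ with $r_t\ge\rho_t\ge0$. Thus
\[
\begin{pmatrix}y_{t+1}\\z_{t+1}\end{pmatrix}=\ma\begin{pmatrix}y_t+r_t\\z_t\end{pmatrix}+\xi_{t+1}\ve_2,\qquad\ma:=\begin{pmatrix}1&-k\\1&\beta-k\end{pmatrix},
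\]
where $\ve_1,\ve_2$ are the standard basis vectors. Let $\phi_j=\ve_2^\top\ma^j\ve_1$, $\chi_j=\ve_2^\top\ma^j\ve_2$, and $\psi_j=\ve_2^\top\ma^j(y_s,z_s)^\top$. Then
\begin{equation}\label{eq:duhamel}
z_{s+J}=\psi_J+\sum_{i=0}^{J-1}\phi_{J-i}r_{s+i}+X,\qquad X:=\sum_{i=1}^J\chi_{J-i}\xi_{s+i}.
\end{equation}
The characteristic polynomial of $\ma$ is $\mu^2-(1+\beta-k)\mu+\beta$. By Cayley--Hamilton, $\phi$ and $\psi$ satisfy the associated recurrence. Since $\phi_0=0$ and $\phi_1=1$, it follows that $\psi_J=\phi_J\psi_1-\beta\phi_{J-1}z_s$. We claim that $k$ can be chosen, depending only on the parameters, so that
\begin{equation}\label{eq:claim}
\phi_1,\dots,\phi_J\ge0\qquad\text{and}\qquad\psi_J\ge-\varsigma.
\end{equation}

In the underdamped case take $k=1+\beta-2\sqrt\beta\cos(\pi/J)>0$. Then $k\le(1-\sqrt\beta)^2+\pi^2/J^2\le a^2+k_0/2\le k_0$, and $\phi_j=\beta^{(j-1)/2}\sin(j\pi/J)/\sin(\pi/J)$. So $\phi_j\ge0$ for $j\le J$ and $\phi_J=0$. As $z_s<0$, we get $\psi_J\ge0$.

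In the overdamped case take $k=k_0/8<a^2/4\le(1-\sqrt\beta)^2$. The roots are real with $0\le\mu_2\le\mu_1$. They satisfy $\mu_1\mu_2=\beta$ and $(1-\mu_1)(1-\mu_2)=k$. Hence $\beta\le\mu_2\le\mu_1<1$ and $1-\mu_1\ge k/a\ge\eta/(8+8\eps)$. Moreover,
\[
0\le\phi_j=\sum_{i=0}^{j-1}\mu_1^i\mu_2^{j-1-i}\le j\mu_1^{j-1}.
\]
Since $|z_s|\le T$, $|\psi_1|\le2T$, and $J\le T$, we get $|\psi_J|\le3T^2\mu_1^{J-2}\le\varsigma$. This proves \eqref{eq:claim}.

By \eqref{eq:duhamel} and \eqref{eq:claim}, the absence of a contact implies $0>z_{s+J}\ge-\varsigma+\rho_{s+J-1}+X$. If $\tau=0$, this contradicts \eqref{eq:rho}. If $\tau>0$, it forces $X<\tau/2$. But $X$ is independent of $\calF_s$, and $\E X^2\ge\tau^2$ because $\chi_0=1$. So $\Pr(X\ge\tau/2)\ge p$ by Fact~\ref{fact:pz}.
\end{proof}

It remains to show that a contact pushes $y_t$ down by more than the optimizer can restore while the gradients stay small.

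\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:basic}(e) gives the stated $R$. Lemma~\ref{lem:basic}(d) shows that the left side of \eqref{eq:lower} is $\gtrsim\min\{1,1/(\eta T)\}$. If \eqref{eq:long} fails, this is $\gtrsim1/\Lambda_T$, which also dominates the second term of \eqref{eq:lower}. So assume \eqref{eq:long}, and set
\[
\gamma:=\max\Big\{\frac{\eta\lam}{128},\frac{(\eta\lam\tau^2)^{1/3}}8\Big\}\le\frac18,\qquad W_0:=\Big\lceil\frac{128\gamma}{\eta\lam}\Big\rceil.
\]
It suffices to prove $Y\gtrsim\gamma/\Lambda_T$. Either $W_0=1$ or $\gamma^3=\eta\lam\tau^2/512$. In both cases, provided $16\sigma_0^{2/3}\le\lam$,
\begin{equation}\label{eq:W0}
\gamma^2(W_0-1)\le\tau^2/4,\qquad W_0\le\lceil1/\eta\rceil\le W.
\end{equation}
Let $c_1\le\frac12$ be a small constant, fixed in Step~3. We may assume
\begin{equation}\label{eq:small}
\tau\eta\bar aW\sqrt B\le c_1\gamma.
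\end{equation}
In the underdamped case this follows from \eqref{eq:W} for small $\sigma_0$, because $\tau\sqrt\eta\lesssim\sigma_0^{1/3}\gamma$. In the overdamped case, if \eqref{eq:small} fails, then $\tau\sqrt a\gtrsim\gamma/\Lambda_T$ by \eqref{eq:W}, and Lemma~\ref{lem:noisy} finishes the proof.

Consider a block $I\subset(T/2,T]$ of $7W$ consecutive times, divided into consecutive parts $I_1,\dots,I_7$ of length $W$. Call it \emph{quiet} if $\sum_{t\in I}|y_t|\le c_1W\gamma/\Lambda_T$. We show that it fails to be quiet with probability at least $p^3/4$.

\emph{Step 1: a favorable event.} Let $s_0$ be the first time in $I_1\cup I_2\cup I_3$ with $z_t\ge0$, and let $s_1$ be the first contact in $I_5$. If there is no such time, use the last time of the respective set. Both are bounded stopping times, so the noise after either one is i.i.d.\ and independent of the past. Write $\zeta_j(s):=\sum_{i=1}^j\beta^{j-i}\xi_{s+i}$, and define the following events.
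\begin{itemize}
\item $A_1$: $I_2$ contains a contact.
\item $A_2$: $I_5$ contains a contact.
\item $A_3$: at least $pW_0/2$ indices $j\in\{0,\dots,W_0-1\}$ satisfy $\zeta_j(s_1)\ge\gamma\sum_{i=0}^{j-1}\beta^i$.
\item $A_4$: $\sum_{j=1}^{7W}|\zeta_j(s_0)|\le28p^{-3}W\tau\sqrt B$.
\end{itemize}
Lemma~\ref{lem:contact} gives $\Pr(A_1\cap A_2)\ge p^2$, and $A_1\cap A_2\in\calF_{s_1}$. For $j<W_0$, Cauchy--Schwarz and \eqref{eq:W0} give
\[
\gamma\sum_{i=0}^{j-1}\beta^i\le\frac\tau2\Big(\sum_{i=0}^{j-1}\beta^{2i}\Big)^{1/2}=\frac12\big(\E\zeta_j(s_1)^2\big)^{1/2}.
\]
By Fact~\ref{fact:pz}, the count in $A_3$ has conditional mean at least $pW_0$. It is at most $W_0$, so $\Pr(A_3\mid\calF_{s_1})\ge p/2$. Finally, $\E|\zeta_j(s_0)|\le\tau\sqrt B$ for $j\le7W$, so $\Pr(A_4^c)\le p^3/4$ by Markov's inequality. All four events therefore hold with probability at least $p^3/4$.

Suppose that all four hold and that the block is quiet. We derive a contradiction. Note that each part $I_i$ then contains a time with $|y_t|\le\gamma/2$.

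\emph{Step 2: $z_{s_0}\ge0$.} Otherwise $z_t<0$ throughout $I_1\cup I_2\cup I_3$, and $y_t$ is nondecreasing there by Lemma~\ref{lem:basic}(b). Comparing with the small values in $I_1$ and $I_3$ gives $|y_t|\le\gamma/2$ on $I_2$. This contradicts $A_1$.

\emph{Step 3: $y_t$ rises little after $s_0$.} For $t\ge s_0$, Step~2 gives
\[
z_t^-\le\sum_{s_0<i\le t}\beta^{t-i}|y_i|+|\zeta_{t-s_0}(s_0)|.
\]
Also $u_t^-\le3\bar az_t^-/\eps$ on $I$. By \eqref{eq:rho}, quietness, and $A_4$,
\[
U:=\sum_{t\in I,\ t\ge s_0}(\eta u_t^-+\rho_t)\le\frac{3\eta\bar a}\eps\Big(\frac{c_1BW\gamma}{\Lambda_T}+\frac{28W\tau\sqrt B}{p^3}\Big)+\frac\gamma8.
\]
By \eqref{eq:W} and \eqref{eq:small}, the first term is $\lesssim c_1\gamma$, with a constant independent of $c_1$. Fix $c_1$ so that $U\le\gamma/2$. Lemma~\ref{lem:basic}(a) then gives $y_{t'}\le y_t+\gamma/2$ for all $s_0\le t\le t'$ in $I$. Comparing with the small values in $I_4$ and $I_7$ yields
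\begin{equation}\label{eq:trap}
|y_t|\le\gamma\qquad\text{for all }t\in I_5\cup I_6.
\end{equation}

\emph{Step 4: $y_t$ falls too far after $s_1$.} By $A_2$ and \eqref{eq:trap}, $z_{s_1}\ge0$. The times $s_1,\dots,s_1+W_0$ lie in $I_5\cup I_6$, so
\[
z_{s_1+j}\ge\zeta_j(s_1)-\gamma\sum_{i=0}^{j-1}\beta^i\qquad\text{for }0\le j<W_0.
\]
By $A_3$, at least $pW_0/2$ of these values are nonnegative. Apply Lemma~\ref{lem:basic}(c) at those times and Lemma~\ref{lem:basic}(a) at the others:
\[
y_{s_1+W_0}\le y_{s_1}+U-\frac{\eta\lam}2\cdot\frac{pW_0}2\le\gamma+\frac\gamma2-3\gamma<-\gamma.
\]
This contradicts \eqref{eq:trap}.

Every block thus satisfies $\E\sum_{t\in I}|y_t|\ge p^3c_1W\gamma/(4\Lambda_T)$. Since $7W\le T/2$, disjoint blocks cover at least $T/4$ times in $(T/2,T]$. Summing over them gives $Y\gtrsim\gamma/\Lambda_T$.
\end{proof}

\end{document}
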